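# Matching Upper and Lower Error Bounds for $\ell^1$-Regularization of Localized Smoothing Operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Grasmair, Haltmeier and Scherzer have shown that a range condition and restricted injectivity yield linear convergence of $\ell^1$-regularization, both for the residual method and for Tikhonov regularization. We ask how small the constants in these rates can be. We consider finitely smoothing operators that satisfy a localization and a regularity condition, for instance Bessel potentials in a Meyer wavelet basis. For these we determine the worst-case error of Tikhonov regularization with small parameters, up to factors that are independent of the solution.

At a sparse solution and for small noise, the best constant of the residual method with fixed tolerance is comparable to the $\ell^2$-norm of the numbers $1/\|\mathbf A\phi_\lambda\|$ over the support. This is the size of the smallest source element. For Tikhonov regularization with a tuned parameter, the constant drops to their $\ell^4$-norm, and no parameter choice does better. An example shows that the gain can be lost without localization. We also obtain exact rates for a family of non-sparse solutions, on which the discrepancy principle is not order optimal, and necessary and sufficient conditions for convergence to solutions outside $\ell^1$.

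**Key words.** $\ell^1$-Regularization, Lower Bounds, Convergence Rates, Discrepancy Principle, Wavelets, Oversmoothing.

**AMS subject classifications.** 65J20; 65J22; 47A52; 42C40

## 1 Introduction

Let $\mathbf A$ be a bounded linear operator between Hilbert spaces. We want to approximate the solution $x^\dagger$ of the ill-posed equation $\mathbf Ax=y^\dagger$ from data $y$ with $\|y-y^\dagger\|\le\delta$. Given an orthonormal basis $(\phi_\lambda)_{\lambda\in\Lambda}$, sparse regularization does this by means of the penalty $\mathrm R(x):=\sum_\lambda|\langle\phi_\lambda,x\rangle|$, in one of two forms.

*Residual method*: For a tolerance $\tau\ge1$, solve

$$\mathrm R(x)\to\min\qquad\text{subject to }\|\mathbf Ax-y\|\le\tau\delta. \tag{1.1}$$

*Tikhonov regularization*: For a parameter $\alpha>0$, solve

$$\|\mathbf Ax-y\|^2+\alpha\mathrm R(x)\to\min. \tag{1.2}$$

The first method amounts to the second one with $\alpha$ determined by the discrepancy principle $\|\mathbf Ax-y\|=\tau\delta$.

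Grasmair, Haltmeier and Scherzer [11] have proved that (1.2) with $\alpha=C\delta$ has error $O(\delta)$ if and only if two conditions hold. There must be a source element $\eta$ with $\mathbf A^*\eta\in\partial\mathrm R(x^\dagger)$, and $\mathbf A$ must be injective on the coordinates where $\mathbf A^*\eta$ has modulus one. The same conditions give a linear rate for (1.1). Neither the rate nor, for (1.2), the conditions can be improved. What remains open to improvement is the constant. For both methods, the constants in [11, Propositions 3.12, 3.13] grow at least like $\|\eta\|$, and in an ill-posed problem $\|\eta\|$ grows rapidly with the support of $x^\dagger$.

This growth also governs the rates for non-sparse solutions, as the subsequent theory of variational source conditions has shown [2, 7, 8]. That theory gives the same rates for a–priori choices and for the discrepancy principle. Its most precise results concern finitely smoothing operators, for which $\|\mathbf Ax\|$ is equivalent to a weighted $\ell^2$-norm of the coefficients (see already [4]). For these, Miller and Hohage [16] have identified the maximal spaces for Hölder rates.

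The estimates in [2, 7, 8, 16] are formulated in the $\ell^1$-norm, or in weighted norms between it and the data norm. They reach the Hilbert space norm used in [11] through the inequality $\|x\|\le\mathrm R(x)$. For general $x^\dagger\notin\ell^1$, convergence in that norm has, to our knowledge, been treated only for diagonal operators [10]. Optimal $L^2$-rates are available for other penalties, which couple the coefficients of each wavelet level [12]. For random noise, solution-dependent rates and the suboptimality of constrained $\ell^1$-minimization are studied in [13] and [1], respectively.

In this paper we treat finitely smoothing operators under additional localization and regularity assumptions (Condition 2.1). The off-diagonal entries need not be small, so no incoherence or restricted isometry is involved. With weights $w_\lambda\asymp\|\mathbf A\phi_\lambda\|$, we show in Theorem 4.2 that the worst-case error of (1.2) is comparable to

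$$\Big(\sum_\lambda\min\big\{|\langle\phi_\lambda,x^\dagger\rangle|,\ \alpha w_\lambda^{-2}\big\}^2\Big)^{1/2}+\frac{\delta^2}{\alpha}. \tag{1.3}$$

This holds for every $x^\dagger\neq0$, sparse or not, and every $\alpha$ not exceeding the modulus of its largest coefficient. For small $\delta$, no parameter choice improves on the minimum of (1.3) by more than a constant factor, even if it uses both $y$ and $x^\dagger$.

For sparse $x^\dagger$, let $K_q$ denote the $\ell^q$-norm of $(1/w_\lambda)$ over the support. Then the smallest source element has norm comparable to $K_2$. Theorem 5.1 states that, as $\delta\to0$, the best constant in the linear rate is comparable to

$$K_2\ \text{ for (1.1) with fixed }\tau,\qquad K_4\ \text{ for (1.2) with the best parameter}.$$

Thus the factor $\|\eta\|$ is necessary for the residual method at every sparse solution. For Tikhonov regularization and $s$ coefficients of equal weight, it can be reduced by the factor $s^{1/4}$, and by no more. For non-sparse solutions this gap turns into different exponents (Theorem 5.5).

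If $\mathbf A$ is diagonal, then (1.2) is soft thresholding and (1.3) is an elementary computation. Our main task is to show that the minimizers for a non-diagonal operator behave like thresholding estimators of the kind introduced in [5]. Proposition 5.3 shows that finite smoothing alone does not imply this. We use slowly varying weights, a device going back to Combes and Thomas [3] and, for finite elements, to Nitsche [17]. We apply it to the dual variable, whose coarse scales are controlled by the constraint on the subgradient.

## 2 Notational Preliminaries

Throughout, $X$ and $Y$ are real separable Hilbert spaces, $\mathbf A\colon X\to Y$ is bounded and linear, and $(\phi_\lambda)_{\lambda\in\Lambda}$ is an orthonormal basis of $X$. We write $x_\lambda:=\langle\phi_\lambda,x\rangle$ and $\|x\|_\infty:=\max_\lambda|x_\lambda|$, and we identify operators on $X$ with their matrices.

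Let $\Omega$ be $\mathbb R^d$ or the torus $\mathbb T^d$, with distance $|p-p'|$. Each index $\lambda$ has a *level* $|\lambda|\in\mathbb N_0$ and a *position* $p_\lambda\in\Omega$. We assume that every level occurs, and that each ball of radius $2^{-j}$ contains the positions of at most $n_0$ indices of level $j$. For fixed $a>0$ and $\sigma>0$ we set

$$w_\lambda:=2^{-a|\lambda|},\qquad \mathbf W\phi_\lambda:=w_\lambda\phi_\lambda,$$

$$\omega_N(\lambda,\mu):=2^{-||\lambda|-|\mu||(d/2+\sigma)}\big(1+2^{\min\{|\lambda|,|\mu|\}}|p_\lambda-p_\mu|\big)^{-N}.$$

*Condition* 2.1. There are $c\ge1$ and $N>2d$ with the following properties.

(1) *Finite smoothing:* The range of $\mathbf A$ is dense, and $c^{-1}\|\mathbf Wx\|\le\|\mathbf Ax\|\le c\|\mathbf Wx\|$ for all $x\in X$. Thus $\mathbf A=\mathbf U\mathbf W$ with an isomorphism $\mathbf U\colon X\to Y$.

(2) *Localization:* The operator $\mathbf H:=(\mathbf U^*\mathbf U)^{-1}$ satisfies $|\mathbf H_{\lambda\mu}|\le c\,\omega_N(\lambda,\mu)$.

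(3) *Regularity:* $\mathbf A^*\mathbf A=\mathbf W^2\mathbf P$ for an operator $\mathbf P$ with $\|\mathbf P\|\le c$.

Item 2 is an almost diagonality estimate of the type introduced in [9]. We write $f\lesssim g$ if $f\le C'g$ with $C'$ depending only on $a,d,n_0,\sigma,c,N$, and $f\asymp g$ if also $g\lesssim f$. In particular, these constants do not depend on $x^\dagger$, $\alpha$, $\delta$ or $\tau$.

The next result, proved in the Appendix, provides examples.

**Proposition 2.2.** *Let $(\phi_\lambda)$ be the Meyer wavelet basis of $X=L^2(\Omega)$, periodized if $\Omega=\mathbb T^d$, with the scaling functions counted in level $0$. Let $\mathbf Q$ be a pseudodifferential operator with symbol in $S^{2a}_{1,0}$, periodic in space if $\Omega=\mathbb T^d$, that maps $H^{t+2a}$ isomorphically onto $H^t$ for $t\in\{0,-a\}$. If $\mathbf A$ has dense range and $\mathbf A^*\mathbf A=\mathbf Q^{-1}$, then Condition 2.1 holds. If $a\in\mathbb N$ and $\mathbf Q$ is a differential operator, the same is true for Daubechies wavelets of class $C^{2a+1}$.*

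This covers the deconvolution problem $\mathbf A=(I-\Delta)^{-a/2}$ and its analogues with variable coefficients. We do not treat domains with boundary.

Condition 2.1 is assumed from now on, except in Proposition 5.3. We fix $x^\dagger\in X\setminus\{0\}$, possibly with $\mathrm R(x^\dagger)=\infty$, and put $y^\dagger:=\mathbf Ax^\dagger$. Since $\mathbf A$ is injective, (1.2) has a unique minimizer $x_\alpha(y)$.

**Definition 2.3.** With suprema taken over $\|y-y^\dagger\|\le\delta$, the *worst-case errors* are

$$E_\alpha(\delta):=\sup_y\|x_\alpha(y)-x^\dagger\|,\qquad E_{\rm opt}(\delta):=\sup_y\,\inf_{\alpha>0}\|x_\alpha(y)-x^\dagger\|.$$

Similarly, $E_{\rm res}(\delta)$ is the supremum of $\|x-x^\dagger\|$ over these $y$ and all solutions $x$ of (1.1).

The number $E_{\rm opt}(\delta)$ is a lower bound for the worst-case error of every parameter choice. We compare the errors with those of soft thresholding. For $\alpha>0$ define $b=b(\alpha)\in X$ and two functions by

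$$b_\lambda:=\min\{|x^\dagger_\lambda|,\alpha w_\lambda^{-2}\},\qquad B(\alpha):=\|b\|,\qquad V(\alpha):=\|\mathbf Wb\|.$$

Both functions are positive and non-decreasing. By dominated convergence, they are continuous and tend to zero as $\alpha\to0$. Because $w_\lambda\le1$, we have

$$B(\alpha)\ge\min\{\alpha,\|x^\dagger\|_\infty\}. \tag{2.1}$$

Finally, we recall the link between the two methods.

**Proposition 2.4** ([11, Proposition 2.2])**.** *If $\mathbf A$ has dense range and $\|y\|>\tau\delta$, then $x$ solves (1.1) if and only if $\|\mathbf Ax-y\|=\tau\delta$ and $x=x_\alpha(y)$ for some $\alpha>0$.*

## 3 Upper Bounds

Given $\alpha>0$ and $y$ with $\|y-y^\dagger\|\le\delta$, we use the abbreviations

$$x:=x_\alpha(y),\quad h:=x-x^\dagger,\quad z:=\mathbf Wh,\quad v:=2\mathbf U^*(y-\mathbf Ax),\quad \nu:=\mathbf H\mathbf U^*(y-y^\dagger).$$

Note that $\|\nu\|\lesssim\delta$, and that the spectrum of $\mathbf H$ lies in $[c^{-2},c^2]$. The first lemma uses only Item 1 of Condition 2.1.

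**Lemma 3.1.** *We have $|v_\lambda|\le\alpha/w_\lambda$ for all $\lambda$, and $v_\lambda=\operatorname{sign}(x_\lambda)\,\alpha/w_\lambda$ if $x_\lambda\ne0$. Moreover,*

$$z=\nu-\tfrac12\mathbf Hv, \tag{3.1}$$

$$-v_\lambda z_\lambda\le w_\lambda b_\lambda\,(|v_\lambda|+|z_\lambda|), \tag{3.2}$$

$$w_\lambda b_\lambda\le|v_\lambda|+|z_\lambda|. \tag{3.3}$$

*Proof.* The optimality condition for (1.2) reads $\mathbf Wv=2\mathbf A^*(y-\mathbf Ax)\in\alpha\,\partial\mathrm R(x)$, which gives the first assertion. Applying $\mathbf H$ to $v=2\mathbf U^*(y-y^\dagger-\mathbf Uz)$ gives (3.1).

Since $v_\lambda x_\lambda\ge0$, we have $-v_\lambda z_\lambda\le w_\lambda|x^\dagger_\lambda||v_\lambda|$. We also have $-v_\lambda z_\lambda\le(\alpha/w_\lambda)|z_\lambda|$. Together these imply (3.2). For (3.3), observe that either $x_\lambda=0$ and $|z_\lambda|=w_\lambda|x_\lambda^\dagger|$, or $|v_\lambda|=\alpha/w_\lambda$. □

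The next estimates are standard (compare [9]).

**Lemma 3.2.** *Let $N'>d$. For $p\in\Omega$, $j\in\mathbb N_0$ and $0<t\le2^j$,*

$$\sum_{|\lambda|=j}(1+t|p_\lambda-p|)^{-N'}\lesssim(2^j/t)^d. \tag{3.4}$$

*The matrix $\omega_{N'}$ defines an operator on $X$ of norm $\lesssim1$. Here the constants also depend on $N'$.*

*Proof.* For $n\ge0$, the ball of radius $2^n/t$ around $p$ contains $\lesssim2^{nd}(2^j/t)^d$ positions of level $j$. Summation over dyadic shells gives (3.4). For $|\lambda|=i$ it follows that

$$\sum_{|\mu|=j}\omega_{N'}(\lambda,\mu)\,2^{-dj/2}\lesssim2^{-|i-j|(d/2+\sigma)}\,2^{d(j-\min\{i,j\})}\,2^{-dj/2}=2^{-\sigma|i-j|}\,2^{-di/2}.$$

Now sum over $j$ and apply the Schur test to the symmetric matrix $\omega_{N'}$. □

For $k\in\mathbb Z$, $p\in\Omega$ and $\varepsilon\in(0,1]$, let $\Psi_{k,p}$ be the diagonal operator with entries

$$\psi_\lambda:=\begin{cases}(1+\varepsilon2^k|p_\lambda-p|)^{-d},&|\lambda|\ge k,\\0,&|\lambda|<k.\end{cases}$$

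It selects the fine scales near $p$. The following local estimate is the main step. Its point is that all coarser levels together contribute no more than a single coefficient of level $k$ can, up to a constant.

**Lemma 3.3.** *There are $\varepsilon\asymp1$ and $1\le C_1\lesssim1$ such that, for all $k$ and $p$, the operator $\Psi=\Psi_{k,p}$ satisfies*

$$\|\Psi v\|+\|\Psi z\|\le C_1\big(\alpha2^{ak}+\|\Psi\mathbf Wb\|+\|\Psi\nu\|\big). \tag{3.5}$$

*Proof.* Let $\pi$ be the orthogonal projection onto the levels $\ge k$. We proceed in three steps.

- *Fine scales.* We have $\Psi\mathbf H\pi=(\pi\mathbf H\pi+\mathbf E)\Psi$, where $\mathbf E_{\lambda\mu}:=\mathbf H_{\lambda\mu}(\psi_\lambda/\psi_\mu-1)$ for $|\lambda|,|\mu|\ge k$, and all other entries vanish. The triangle inequality and the convexity of $t\mapsto(1+t)^d-1$ give

  $$|\psi_\lambda/\psi_\mu-1|\le(1+\varepsilon2^k|p_\lambda-p_\mu|)^d-1\le\varepsilon(1+2^k|p_\lambda-p_\mu|)^d.$$

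  Hence $|\mathbf E_{\lambda\mu}|\le c\,\varepsilon\,\omega_{N-d}(\lambda,\mu)$. As $N-d>d$, Lemma 3.2 yields $\|\mathbf E\|\lesssim\varepsilon$. We fix $\varepsilon$, independently of $k$ and $p$, such that $\|\mathbf E\|\le c^{-2}/2$.

- *Coarse scales.* Put $f:=\Psi\mathbf H(v-\pi v)$. If $k\le0$, then $f=0$. Otherwise let $|\lambda|=j\ge k$. The bound $|v_\mu|\le\alpha2^{a|\mu|}$ and (3.4) imply

  $$|(\mathbf H(v-\pi v))_\lambda|\lesssim\sum_{i<k}\alpha2^{ai}\,2^{-(j-i)(d/2+\sigma)}\lesssim\alpha2^{ak}\,2^{-(j-k)(d/2+\sigma)}.$$

  Also by (3.4), $\sum_{|\lambda|=j}\psi_\lambda^2\lesssim2^{(j-k)d}$. Therefore

  $$\|f\|^2\lesssim\alpha^22^{2ak}\sum_{j\ge k}2^{-2\sigma(j-k)}\lesssim\alpha^22^{2ak}.$$

- *Energy estimate.* Put $u:=\Psi v$ and $g:=\|f\|+\|\Psi\mathbf Wb\|+\|\Psi\nu\|$. Equation (3.1) gives

  $$(\pi\mathbf H\pi+\mathbf E)u=2\Psi\nu-f-2\Psi z. \tag{3.6}$$

  In particular, $\|\Psi z\|\lesssim\|u\|+g$. Multiplying (3.2) by $\psi_\lambda^2$ and summing, we obtain

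  $$-\langle u,\Psi z\rangle\le\|\Psi\mathbf Wb\|\,(\|u\|+\|\Psi z\|)\lesssim g\|u\|+g^2.$$

  The inner product of (3.6) with $u$ thus shows that $\frac12c^{-2}\|u\|^2\lesssim g\|u\|+g^2$. Consequently $\|u\|\lesssim g$ and $\|\Psi z\|\lesssim g$, which proves (3.5). □

**Proposition 3.4.** *There is $C_0\lesssim1$ such that, for all $\alpha,\delta>0$,*

$$E_\alpha(\delta)\le C_0\big(B(\alpha)+\delta^2/\alpha\big). \tag{3.7}$$

*Proof.* Let $L$ be the smallest positive integer with $C_12^{-aL}\le1/4$. Set $\Psi_\lambda:=\Psi_{|\lambda|-L,\,p_\lambda}$, and note that the entry of this operator at $\lambda$ equals one. Let $\chi_j:=1$ if $\alpha2^{aj}<4C_1\|\nu\|$, and $\chi_j:=0$ otherwise. We claim that, for $|\lambda|=j$,

$$|z_\lambda|\le2C_1\big(\|\Psi_\lambda\mathbf Wb\|+\chi_j\|\Psi_\lambda\nu\|\big). \tag{3.8}$$

To see this, put $m:=|v_\lambda|+|z_\lambda|$. Suppose first that $m<\alpha2^{aj}$. Then $x_\lambda=0$ by Lemma 3.1, so $|z_\lambda|=w_\lambda|x_\lambda^\dagger|<\alpha/w_\lambda$. Hence $|z_\lambda|=w_\lambda b_\lambda\le\|\Psi_\lambda\mathbf Wb\|$.

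Suppose now that $m\ge\alpha2^{aj}$. Then (3.5) and the choice of $L$ give

$$m\le m/4+C_1\|\Psi_\lambda\mathbf Wb\|+C_1\|\Psi_\lambda\nu\|.$$

If $\chi_j=0$, the last term is at most $C_1\|\nu\|\le m/4$. In either case (3.8) follows.

For every $u\in X$, inequality (3.4) implies

$$\sum_{|\lambda|=j}\|\Psi_\lambda u\|^2=\sum_{|\mu|\ge j-L}u_\mu^2\sum_{|\lambda|=j}\big(1+\varepsilon2^{j-L}|p_\lambda-p_\mu|\big)^{-2d}\lesssim\sum_{|\mu|\ge j-L}u_\mu^2.$$

We square (3.8), multiply by $2^{2aj}$, and sum over $\lambda$. This yields

$$\|h\|^2\lesssim\sum_\mu w_\mu^2b_\mu^2\sum_{j\le|\mu|+L}2^{2aj}+\|\nu\|^2\sum_j\chi_j2^{2aj}\lesssim B(\alpha)^2+\frac{\|\nu\|^4}{\alpha^2}.$$

Since $\|\nu\|\lesssim\delta$, the assertion follows. □

*Remark* 3.5. Item 3 of Condition 2.1 has not been used. The proof also shows that, for exact data and $x^\dagger$ supported on the levels $\le J$, the minimizer is supported on the levels $\le J+L$. Here $L$ does not depend on the number of non-zero coefficients of $x^\dagger$.

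## 4 Lower Bounds

We now show that (3.7) cannot be improved at any solution. It suffices to perturb a single coefficient, that is, to use data of the form

$$y=\mathbf A(x^\dagger+\theta\phi_\mu),\qquad|\theta|\,\|\mathbf A\phi_\mu\|\le\delta. \tag{4.1}$$

**Lemma 4.1.** *There are constants $1\le C_2,M_0\lesssim1$ with the following properties.*

(1) *For all data (4.1) and all $\alpha>0$, we have $B(\alpha)\le C_2(\|h\|+|\theta|)$. In particular, $B(\alpha)\lesssim E_\alpha(\delta)$.*

(2) *Let $M\ge M_0$ and $0<\alpha_0\le\delta/M$. Then there are data (4.1) with $\theta\asymp\delta^2/(M\alpha_0)$ such that $\|h\|\gtrsim\theta$ for all $\alpha\le\alpha_0$. The constants do not depend on $M$.*

(3) *If $\delta\le\|x^\dagger\|_\infty$, then $E_{\rm opt}(\delta)\gtrsim\delta$.*

*Proof.* For the data (4.1) we have $\mathbf Wv=2\mathbf A^*\mathbf A(\theta\phi_\mu-h)$, and hence

$$\mathbf W^{-1}v=2\mathbf P(\theta\phi_\mu-h). \tag{4.2}$$

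By (3.3), $B(\alpha)\le\|\mathbf W^{-1}v\|+\|h\|$. This proves Item 1, whose last statement is the case $\theta=0$. The coordinate $\mu$ of (4.2) reads

$$(\mathbf Ph)_\mu=\theta\,\mathbf P_{\mu\mu}-\frac{v_\mu}{2w_\mu},\qquad\text{where }\mathbf P_{\mu\mu}=\frac{\|\mathbf A\phi_\mu\|^2}{w_\mu^2}\asymp1. \tag{4.3}$$

For Item 2, choose $\mu$ with $M\alpha_0/\delta\le w_\mu<2^aM\alpha_0/\delta$. This is possible because $M\alpha_0/\delta\le1$ and every level occurs. Put $\theta:=\delta/\|\mathbf A\phi_\mu\|$, so that $\theta\asymp\delta/w_\mu\asymp\delta^2/(M\alpha_0)$. For $\alpha\le\alpha_0$,

$$\frac{|v_\mu|}{w_\mu}\le\frac{\alpha_0}{w_\mu^2}\le\frac{\delta}{Mw_\mu}\lesssim\frac\theta M.$$

If $M_0$ is large enough, (4.3) gives $c\|h\|\ge\theta\,\mathbf P_{\mu\mu}/2$.

For Item 3, choose $\mu$ with $|x^\dagger_\mu|=\|x^\dagger\|_\infty$, put $\theta:=-\operatorname{sign}(x^\dagger_\mu)\,\delta/\|\mathbf A\phi_\mu\|$, and let $\alpha$ be arbitrary. If $x_\mu x_\mu^\dagger\le0$, then $\|h\|\ge|x_\mu^\dagger|\ge\delta$. Otherwise $\theta$ and $-v_\mu$ have the same sign, and (4.3) gives $\|h\|\gtrsim|\theta|\gtrsim\delta$. □

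**Theorem 4.2.** *Let Condition 2.1 hold and let $x^\dagger\in X\setminus\{0\}$.*

(1) *For all $\delta>0$ and $0<\alpha\le\|x^\dagger\|_\infty$,*

$$E_\alpha(\delta)\asymp B(\alpha)+\delta^2/\alpha.$$

(2) *Let $0<\delta\le\|x^\dagger\|_\infty$, and let $\alpha_*$ be the unique solution of $\alpha_*B(\alpha_*)=\delta^2$. Then*

$$E_{\rm opt}(\delta)\asymp\inf_{\alpha>0}E_\alpha(\delta)\asymp B(\alpha_*).$$

*Proof.* For Item 1, by Proposition 3.4 and Lemma 4.1(1), it remains to show that $\delta^2/\alpha\lesssim E_\alpha(\delta)$. If $\alpha\le\delta/M_0$, this is Lemma 4.1(2) with $\alpha_0=\alpha$ and $M=M_0$. Otherwise $\delta^2/\alpha\le M_0^2\alpha\le M_0^2B(\alpha)$ by (2.1).

For Item 2, note that $\alpha\mapsto\alpha B(\alpha)$ is an increasing bijection of $(0,\infty)$. Proposition 3.4 gives

$$E_{\rm opt}(\delta)\le\inf_\alpha E_\alpha(\delta)\le2C_0B(\alpha_*).$$

For the lower bound, let $M\ge M_0$ be a constant to be fixed below. If $\alpha_*>\delta/M$, then $B(\alpha_*)<M\delta$, and Lemma 4.1(3) applies.

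Otherwise take the data of Lemma 4.1(2) with $\alpha_0=\alpha_*$, for which $\theta\asymp B(\alpha_*)/M$. Fix $M\lesssim1$ so large that $\theta\le B(\alpha_*)/(2C_2)$. For $\alpha\le\alpha_*$ we have $\|h\|\gtrsim\theta\gtrsim B(\alpha_*)$. For $\alpha\ge\alpha_*$ and the same data, Lemma 4.1(1) gives

$$\|h\|\ge B(\alpha_*)/C_2-\theta\ge B(\alpha_*)/(2C_2).\qquad\square$$

*Remark* 4.3. The order $B(\alpha_*)$ can be attained without knowledge of $x^\dagger$ by Lepskiĭ's balancing principle (see [14]). On the grid $\{2^{-n}\delta:n\ge0\}$, select the largest $\alpha$ such that $\|x_\alpha-x_{\alpha'}\|\le4C_0\delta^2/\alpha'$ for all smaller grid points $\alpha'$.

Indeed, $\alpha_*\le\delta$ by (2.1), so there is a grid point $\alpha^\circ\in(\alpha_*/2,\alpha_*]$. For $\alpha\le\alpha_*$, the error is at most $2C_0\delta^2/\alpha$ by (3.7). Hence $\alpha^\circ$ passes the test, and the selected parameter has error at most $6C_0\delta^2/\alpha^\circ\le12C_0B(\alpha_*)$.

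The discrepancy principle selects a different parameter. We locate it with the next lemma, which is related to the image space estimates in [16].

**Lemma 4.4.** *There is $1\le C_3\lesssim1$ such that $\|y-y^\dagger\|\le\delta$ and $\|\mathbf Ax_\alpha(y)-y\|=\tau\delta$ imply*

$$(\tau-1)\delta/C_3\le V(\alpha)\le C_3\tau\delta. \tag{4.4}$$

*Proof.* By (3.3),

$$V(\alpha)\le\|v\|+\|z\|\lesssim\|\mathbf Ax-y\|+\|\mathbf Ax-y^\dagger\|\le3\tau\delta.$$

For the other inequality, let $x',v',z'$ belong to the exact data $y^\dagger$ and the same $\alpha$. Then $z'=-\mathbf Hv'/2$, and (3.2) gives

$$\|v'\|^2\lesssim-\langle v',z'\rangle\le V(\alpha)(\|v'\|+\|z'\|)\lesssim V(\alpha)\|v'\|.$$

Hence $\rho':=y^\dagger-\mathbf Ax'$ satisfies $\|\rho'\|\lesssim\|z'\|\lesssim V(\alpha)$.

Put $\rho:=y-\mathbf Ax$. The monotonicity of $\partial\mathrm R$ gives $\langle\rho-\rho',\mathbf Ax-\mathbf Ax'\rangle\ge0$, that is, $\|\rho-\rho'\|^2\le\langle\rho-\rho',y-y^\dagger\rangle$. Thus $\tau\delta=\|\rho\|\le\delta+\|\rho'\|$. □

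**Theorem 4.5.** *Let Condition 2.1 hold, let $x^\dagger\ne0$ and $\tau\ge1$, and assume that $0<\delta\le\|x^\dagger\|_\infty$ and $(\tau+1)\delta<\|y^\dagger\|$. If $V(\alpha_+)>C_3\tau\delta$, then*

$$E_{\rm res}(\delta)\gtrsim\delta^2/\alpha_+. \tag{4.5}$$

*If in addition $\tau>1$ and $V(\alpha_-)<(\tau-1)\delta/C_3$, then*

$$B(\alpha_-)+\delta^2/\alpha_+\lesssim E_{\rm res}(\delta)\lesssim B(\alpha_+)+\delta^2/\alpha_-. \tag{4.6}$$

*Proof.* By Proposition 2.4 and Lemma 4.4, every solution of (1.1) equals $x_\alpha(y)$ for some $\alpha<\alpha_+$. If $\alpha_+\le\delta/M_0$, then (4.5) follows from Lemma 4.1(2). Otherwise, by Lemma 4.1(3),

$$\delta^2/\alpha_+<M_0\delta\lesssim E_{\rm opt}(\delta)\le E_{\rm res}(\delta).$$

Under the additional assumption we also have $\alpha>\alpha_-$. The remaining inequalities then follow from Proposition 3.4 and from Lemma 4.1(1) with $\theta=0$. □

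For $\tau$ close to one we use a known upper bound instead (compare [2, 8]). Let $\mathrm R(x^\dagger)<\infty$, let $\Gamma\subset\Lambda$ be finite, and let $x$ solve (1.1). From $\mathrm R(x)\le\mathrm R(x^\dagger)$ it follows that

$$\mathrm R(x-x^\dagger)\le2\sum_{\lambda\in\Gamma}|x_\lambda-x^\dagger_\lambda|+2\sum_{\lambda\notin\Gamma}|x_\lambda^\dagger|.$$

Since $\|\mathbf W(x-x^\dagger)\|\lesssim\tau\delta$, the Cauchy–Schwarz inequality yields

$$E_{\rm res}(\delta)\lesssim\tau\delta\Big(\sum_{\lambda\in\Gamma}w_\lambda^{-2}\Big)^{1/2}+\sum_{\lambda\notin\Gamma}|x_\lambda^\dagger|. \tag{4.7}$$

## 5 Application to Linear Convergence

For $x^\dagger$ with finite support $S$, define

$$K_q:=\Big(\sum_{\lambda\in S}w_\lambda^{-q}\Big)^{1/q},\qquad K_\infty:=\max_{\lambda\in S}w_\lambda^{-1}.$$

**Theorem 5.1.** *Let Condition 2.1 hold, let $x^\dagger\ne0$ be sparse, and let $C>0$ and $\tau\ge1$. Then, for all sufficiently small $\delta$,*

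$$E_{C\delta}(\delta)\asymp\Big(CK_4^2+\frac1C\Big)\delta,\qquad E_{\rm opt}(\delta)\asymp K_4\,\delta,\qquad E_{\rm res}(\delta)\asymp\Big(\frac{K_2}{\tau}+\frac{\tau K_4^2}{K_2}\Big)\delta.$$

*The threshold for $\delta$ depends on $x^\dagger$, $C$ and $\tau$, but the implied constants do not.*

*Proof.* For $\alpha\le\min_{\lambda\in S}w_\lambda^2|x_\lambda^\dagger|$ we have $B(\alpha)=\alpha K_4^2$ and $V(\alpha)=\alpha K_2$. The first two assertions therefore follow from Theorem 4.2, with $\alpha_*=\delta/K_4$.

For $\tau\ge2$, apply (4.6) with $\alpha_+=2C_3\tau\delta/K_2$ and $\alpha_-=\tau\delta/(3C_3K_2)$. For $1\le\tau<2$, the claim is that $E_{\rm res}(\delta)\asymp K_2\delta$, because $K_4\le K_2$. This follows from (4.5) with the same $\alpha_+$, and from (4.7) with $\Gamma=S$. □

*Remark* 5.2. Every source element satisfies $|(\mathbf U^*\eta)_\lambda|=1/w_\lambda$ on $S$, and so $\|\eta\|\gtrsim K_2$. This order is attained by $\eta=\mathbf U\mathbf H\mathbf W^{-1}\operatorname{sign}(x^\dagger)$. The inverse of the restriction of $\mathbf A$ to $S$ has norm $\asymp K_\infty$. The constants of [11, Propositions 3.12, 3.13] are therefore at best of order $K_\infty K_2$, while estimates in the $\ell^1$-norm such as (4.7) give $K_2$.

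By Theorem 5.1, the order $K_2$ is exact for the residual method with fixed $\tau$. The optimal order $K_4$ is obtained with $C\asymp1/K_4$, or with a tolerance $\tau\asymp K_2/K_4$ that depends on the solution. For $s$ coefficients of level $j$,

$$K_\infty=2^{aj},\qquad K_4=s^{1/4}2^{aj},\qquad K_2=s^{1/2}2^{aj}.$$

In particular, no parameter choice comes within a bounded factor of $K_\infty$, the constant of least squares on the known support.

The next example shows that the improvement from $K_2$ to $K_4$ does not follow from finite smoothing alone.

**Proposition 5.3.** *Assume that the number of indices of level $j$ tends to infinity with $j$. Then there is an operator satisfying Item 1 of Condition 2.1 with the following property. For every sufficiently large $s$, there is an $s$-sparse $x^\dagger$ with $K_2=s^{1/4}K_4$ and*

$$E_{\rm opt}(\delta)\gtrsim K_2\,\delta\qquad\text{for }0<\delta\le1/K_2.$$

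*Proof.* For each $s\ge16\cdot4^a$, choose a set $S_s$ of $s$ indices of a common level $j_s$, and an index $\mu_s$ with

$$2^{-a}\sqrt s\,2^{aj_s}/4<1/w_{\mu_s}\le\sqrt s\,2^{aj_s}/4.$$

Then $|\mu_s|>j_s$, and we arrange inductively that $j_{s+1}>|\mu_s|$. With $u_s:=s^{-1/2}\sum_{\lambda\in S_s}\phi_\lambda$, put

$$\mathbf H:=I+\tfrac12\sum_s\big(u_s\otimes\phi_{\mu_s}+\phi_{\mu_s}\otimes u_s\big),\qquad\mathbf A:=\mathbf H^{-1/2}\mathbf W,\qquad Y:=X.$$

The spectrum of $\mathbf H$ lies in $[1/2,3/2]$, so Item 1 holds with $c=\sqrt2$.

Fix $s$, write $\mu=\mu_s$, and let $x^\dagger:=\sum_{\lambda\in S_s}\phi_\lambda$, so that $K_2=\sqrt s\,2^{aj_s}$. Take the data (4.1) with $\theta=-\delta/\|\mathbf A\phi_\mu\|$. Then $\nu=\theta w_\mu\phi_\mu$ and $|\theta|\asymp K_2\delta$.

Let $\alpha>0$ be arbitrary. If $\|h\|\ge1$, there is nothing to prove. Otherwise $x_\lambda>0$ on $S_s$, and Lemma 3.1 gives $\langle u_s,v\rangle=\alpha K_2$ and $|v_\mu|\le\alpha K_2/4$. Thus $(\mathbf Hv)_\mu=v_\mu+\alpha K_2/2>0$. Now (3.1) shows that $h_\mu<\theta<0$, whence $\|h\|\ge|\theta|$. □

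## Non-sparse Solutions

If $\mathrm R(x^\dagger)<\infty$, then (1.2) is known to converge when $\alpha\to0$ and $\delta^2/\alpha\to0$ (see [4]). Under Condition 2.1, the assumption on $x^\dagger$ can be dropped for a–priori choices, but not for the discrepancy principle.

**Theorem 5.4.** *Let Condition 2.1 hold and let $x^\dagger\in X\setminus\{0\}$.*

(1) *For an a–priori choice $\alpha=\alpha(\delta)$, we have $E_{\alpha}(\delta)\to0$ as $\delta\to0$ if and only if $\alpha\to0$ and $\delta^2/\alpha\to0$.*

(2) *For $\tau>1$, we have $E_{\rm res}(\delta)\to0$ as $\delta\to0$ if and only if $V(\alpha)^2/\alpha\to0$ as $\alpha\to0$.*

*Proof.* In Item 1, sufficiency follows from Proposition 3.4. Conversely, Lemma 4.1(1) forces $B(\alpha)\to0$, and hence $\alpha\to0$. Then Theorem 4.2(1) forces $\delta^2/\alpha\to0$.

In Item 2, inequality (4.4) shows that the selected parameters tend to zero uniformly in $y$, and that

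$$\delta^2/\alpha\le C_3^2(\tau-1)^{-2}\,V(\alpha)^2/\alpha.$$

Sufficiency thus follows from Proposition 3.4. Conversely, for small $\alpha$ put $\delta:=V(\alpha)/(2C_3\tau)$. Then (4.5) gives $E_{\rm res}(\delta)\gtrsim\tau^{-2}V(\alpha)^2/\alpha$. □

Let $r>0$ and $0\le\kappa\le d$. We say that $x^\dagger$ is of *type* $(r,\kappa)$ if, up to constant factors and on every level $j$,

- at most $2^{\kappa j}$ coefficients are non-zero,
- each of them has modulus at most $2^{-(r+\kappa/2)j}$,
- their $\ell^2$-norm is at least $2^{-rj}$.

For wavelets, $r$ measures smoothness in $L^2$, and $\kappa$ plays the role of the dimension of the singular set. In the rest of this section, constants may also depend on $x^\dagger$, $r$, $\kappa$ and $\tau$.

**Theorem 5.5.** *Let Condition 2.1 hold and let $x^\dagger$ be of type $(r,\kappa)$. Then, as $\delta\to0$,*

$$E_{\rm opt}(\delta)\asymp\inf_\alpha E_\alpha(\delta)\asymp\delta^{\frac{r}{a+r+\kappa/4}}. \tag{5.1}$$

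*For every $\tau\ge1$,*

$$E_{\rm res}(\delta)\gtrsim\delta^{\frac{r-\kappa/2}{a+r}}, \tag{5.2}$$

*and the reverse inequality holds if $\tau>1$ or $r>\kappa/2$.*

*Proof.* Put $\gamma:=2a+r+\kappa/2$ and consider $\alpha=2^{-\gamma J}$ with $J\in\mathbb N$. Then

$$B(\alpha)^2\lesssim\sum_{j\le J}\alpha^22^{(4a+\kappa)j}+\sum_{j>J}2^{-2rj}\lesssim2^{-2rJ},$$

$$V(\alpha)^2\lesssim\sum_{j\le J}\alpha^22^{(2a+\kappa)j}+\sum_{j>J}2^{-2(a+r)j}\lesssim2^{-2(a+r)J}.$$

On level $J$ we have $\alpha w_\lambda^{-2}=2^{-(r+\kappa/2)J}$, and so $b_\lambda\gtrsim|x_\lambda^\dagger|$. This gives the reverse inequalities. By monotonicity, for all small $\alpha$,

$$B(\alpha)\asymp\alpha^{r/\gamma},\qquad V(\alpha)\asymp\alpha^{(a+r)/\gamma}.$$

It follows that $B(\alpha_*)\asymp\delta^{2r/(\gamma+r)}$, and Theorem 4.2(2) gives (5.1).

In Theorem 4.5 we can take $\alpha_+$, and for $\tau>1$ also $\alpha_-$, comparable to $\delta^{\gamma/(a+r)}$. Then $B(\alpha_\pm)\asymp\delta^{r/(a+r)}$ and $\delta^2/\alpha_\pm\asymp\delta^{(r-\kappa/2)/(a+r)}$. This proves (5.2), and its reverse for $\tau>1$.

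Finally, let $r>\kappa/2$. Choose $J$ with $2^{-(a+r)J}\asymp\delta$, and let $\Gamma$ be the part of the support on the levels $\le J$. Then (4.7) gives

$$E_{\rm res}(\delta)\lesssim\delta\,2^{(a+\kappa/2)J}+2^{-(r-\kappa/2)J}\asymp\delta^{\frac{r-\kappa/2}{a+r}}.\qquad\square$$

*Remark* 5.6. For $\kappa>0$ and every $r>0$,

$$\frac{r-\kappa/2}{a+r}<\frac r{a+r+\kappa/4}<\frac r{a+r}.$$

For $r>\kappa/2$, the first exponent is the one that the $\ell^1$-estimates of [8, 16] provide for both methods. It is exact for the discrepancy principle, but not for the best parameter. For $r\le\kappa/2$, the worst-case error of the discrepancy principle does not tend to zero at all. The loss thus occurs at every smoothness, in contrast to quadratic regularization, where the discrepancy principle is order optimal up to the rate $\delta^{1/2}$ (see [6]).

The third exponent is attained by taking any $x$ with $\|\mathbf Ax-y\|\le\delta$ and truncating it at a suitable level $J$, which has error $\lesssim2^{aJ}\delta+2^{-rJ}$. By (5.1), no parameter choice allows (1.2) to reach it.

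## Appendix: Proof of Proposition 2.2

We use the usual levels and the positions $p_\lambda\in2^{-|\lambda|}\mathbb Z^d$. The wavelets in question satisfy $\|x\|_{H^t}\asymp\|\mathbf W^{-t/a}x\|$ for $|t|\le2a$ (see [15]). In this appendix, constants depend on $\mathbf Q$ and on the wavelets.

Item 3 of Condition 2.1 holds because $\mathbf Q^{-1}\colon L^2\to H^{2a}$ is bounded.

Next, $\mathbf W\mathbf Q\mathbf W$ is an isomorphism of $L^2$. Its inverse $\mathbf G$ satisfies

$$\langle\mathbf G\mathbf Wx,\mathbf Wx'\rangle=\langle\mathbf Q^{-1}x,x'\rangle=\langle\mathbf Ax,\mathbf Ax'\rangle\qquad\text{for }x,x'\in L^2.$$

Thus $\mathbf G$ is self-adjoint, non-negative and invertible, and therefore coercive. This proves Item 1, with $\mathbf U^*\mathbf U=\mathbf G$ and

$$\mathbf H_{\lambda\mu}=w_\lambda w_\mu\langle\mathbf Q\phi_\mu,\phi_\lambda\rangle. \tag{A.1}$$

For Item 2, we first show that, for $|\mu|=j$ and every $n>d$,

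$$|\phi_\mu(p)|+2^{-2aj}|\mathbf Q\phi_\mu(p)|\le C_n2^{jd/2}(1+2^j|p-p_\mu|)^{-n}. \tag{A.2}$$

For a differential operator and compactly supported wavelets, this follows by scaling. For Meyer wavelets on $\mathbb R^d$, let $q$ be the symbol of $\mathbf Q$ and $\phi$ the generator of $\phi_\mu$. Then

$$\mathbf Q\phi_\mu(p)=\frac{2^{jd/2}}{(2\pi)^{d}}\int e^{\mathrm i2^j(p-p_\mu)\cdot\zeta}\,q(p,2^j\zeta)\,\hat\phi(\zeta)\,d\zeta.$$

The function $\hat\phi$ is smooth and compactly supported. It vanishes near the origin unless $\phi$ is the scaling function, which occurs only for $j=0$. Hence all $\zeta$-derivatives of $q(p,2^j\zeta)$ are $O(2^{2aj})$ on its support, and integration by parts gives (A.2). On the torus, $\mathbf Q$ commutes with periodization, and (A.2) follows by summing over integer translates.

Now let $|\lambda|=i\ge j$ and $N:=2d+1$. We have

$$(1+2^j|p-p_\mu|)^{-N}\le(1+2^j|p_\lambda-p_\mu|)^{-N}(1+2^i|p-p_\lambda|)^{N}.$$

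Apply (A.2) to $\mathbf Q\phi_\mu$ with $n=N$ and to $\phi_\lambda$ with $n=N+d+1$. Integration over $p$ gives

$$|\langle\mathbf Q\phi_\mu,\phi_\lambda\rangle|\lesssim2^{2aj}\,2^{-(i-j)d/2}\,(1+2^j|p_\lambda-p_\mu|)^{-N}.$$

By (A.1) and the symmetry of $\mathbf H$, Item 2 holds with $\sigma=a$. □
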